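# Nearly Truthful Mechanisms with Logarithmic Regret for Online Allocation under Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online allocation of $T$ items to $n$ strategic agents, each of whom must receive a fixed share. Values are i.i.d. from an unknown distribution, the planner sees only reports, and money is not allowed. The best known mechanism, due to Yin, Agrawal and Zeevi, bounds both the regret and the gain from lying by $\tilde O(\sqrt T)$. We determine the achievable rates for every number of agents and all shares, when the value density is Lipschitz and bounded away from zero. Our mechanism treats the utility owed to an agent as a budget and adapts the allocation rule to the average remaining budgets. With three or more agents, or two agents with equal shares, it has $O(\log T)$ regret, and no agent can gain more than $1/T$ in total by lying. This regret is optimal even for honest agents and a known distribution. The remaining case is different: for two agents with unequal shares, every mechanism has regret or gain from lying $\Omega(\sqrt{T/\log T})$, and we match this bound up to a logarithmic factor.

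## 1 Introduction

In online allocation, a planner distributes arriving items among agents and must learn from data which assignments are valuable. Food banks and shared computing facilities are typical examples. Each participant is owed a fixed share of the items, and charging money is inappropriate. For honest participants, re-solving methods achieve logarithmic regret under regularity conditions [1, 2].

In practice the data come from the participants, who can lie to win the current item or to distort what the planner learns. Yin, Agrawal and Zeevi [3] formalized this learning problem for $n$ agents whose values share one unknown distribution. Their mechanism learns from the pooled reports and punishes detectable differences between the agents' empirical distributions. It guarantees $\tilde O(\sqrt T)$ regret to each truthful agent and limits the gain from lying to $\tilde O(\sqrt T)$. To our knowledge, it has remained open whether either rate is necessary.

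Other work on allocation without money gives the planner more information. Linking mechanisms [4], artificial currencies [5] and promised utilities [6, 7] use a known distribution. For two agents with uniform values, the loss of exactly truthful mechanisms is then logarithmic [7], which is tight [8]. Dai, Blanchard and Jaillet [9] remove the prior but let the planner audit true values.

We answer the question in the model of [3], with neither a prior nor audits, for densities that are Lipschitz and bounded away from zero.

- If $n\ge3$, or if two agents have equal shares, the optimal regret is $\Theta(\log T)$. It is attained with a total gain from lying of at most $1/T$.
- If two agents have unequal shares, regret and gain cannot both be $o(\sqrt{T/\log T})$. Regret $O(\sqrt{T\log T})$ is attainable with gain at most $1/T$.

The bounds of [3] do not need our regularity assumption and hold with high probability. Ours concern expected utilities, since realized utilities fluctuate on the scale $\sqrt T$.

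The difficulty is that statistical tests cannot take us below $\sqrt T$. An agent who distorts its reports by $1/\sqrt T$ cannot be reliably detected, yet may gain order $\sqrt T$. Small distortions must therefore be charged for. Without money, a charge can be collected only through later allocations. Even honest agents accumulate random balances of order $\sqrt T$, so we must clear these balances while losing almost no welfare.

Our starting point is the Adaptive Linear Programming (ALP) algorithm of Wu, Srikant, Liu and Jiang [10] for constrained contextual bandits; see also [11]. ALP replaces a fixed budget rate by the remaining budget divided by the remaining time $\tau$. This ratio concentrates, which makes the hard constraint cheap and lets estimation errors be analyzed separately. We apply this idea to two budgets per agent: the items it is still owed and the utility it is still owed. An imbalance of order $\sqrt\tau$ changes the allocation rule by $1/\sqrt\tau$ and costs $1/\tau$ in welfare. These costs sum to $O(\log T)$.

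The utility budget cannot be observed, so we maintain it with *claims* that are settled against the future reports of other agents. This construction draws on classical ideas: Myerson payments [12], balanced transfers [13], payment in continuation utility [14, 6], and the use of other agents' reports as samples [15]. The special difficulty of two agents is also familiar from implementation theory [16].

Section 2 gives the model, and Section 3 studies the benchmark. Section 4 presents the mechanism for $n\ge3$, and Section 5 treats two agents. Complete proofs are in the appendices.

## 2 System Model

There are $n\ge2$ agents with shares $p_i>0$, where $\sum_ip_i=1$ and each $p_iT$ is an integer. In round $t$, agent $i$ privately observes its value $v_{i,t}$ for the current item. All values are independent with distribution $F$ and mean $\mu$. The planner knows only that $F\in\mathcal F_L$ for a given $L\ge2$. Here $\mathcal F_L$ consists of the distributions on $[0,1]$ whose density is $L$-Lipschitz there and lies in $[1/L,L]$.

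The agents simultaneously submit reports $r_{i,t}\in[0,1]$, and the planner irrevocably gives the item to one agent. Quotas are hard: whatever the reports, agent $i$ must receive exactly $p_iT$ items. At the start of round $t$, the remaining time is $\tau=\tau_t=T-t+1$ and the remaining quota of agent $i$ is $b_i$.

An agent's utility is the total true value of its items. Let $U_i$ be its expectation when everyone reports truthfully. Let $u_i^*$ be the per-round utility of agent $i$ under the best allocation rule for a known $F$, defined in Section 3. The *regret* and the *gain from lying* are
$$
R=\max_i\,(Tu_i^*-U_i),\qquad \Gamma=\max_i\sup_S\,\big(U_i(S)-U_i\big).
$$
Here $U_i(S)$ is the expected utility of agent $i$ when it follows strategy $S$ and the others are truthful. A strategy may be randomized and may depend on $F$, on the agent's current value, and on everyone's past values, reports and allocations. Truthful agents need not know $F$.

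Constants $c,C$, and those in asymptotic notation, depend only on $(n,p,L)$. Throughout, $T$ exceeds such a constant. We write $\mathbb E_t$ for expectation given the history before round $t$. For a function $g$ on $[0,1]^n$, we write $\bar g=\int g\,dF^n$. Agent indices are taken modulo $n$.

## 3 The Benchmark and Its Perturbations

### 3.1 Upper Bound: The Static Program

Relaxing the quotas to hold on average gives a linear program over rules $a$ that map value profiles to probability vectors:
$$
\text{maximize }\sum_i\mathbb E[v_ia_i(v)]\quad\text{subject to}\quad\mathbb E[a_i(v)]=p_i\ \text{ for all }i.
$$

**Lemma 1.** *There is a vector $\lambda^*$ with $\sum_i\lambda_i^*=0$ such that the rule $a^*$ selecting $\arg\max_i(v_i+\lambda_i^*)$ is the almost surely unique solution. Define*
$$
u_i^*=\mathbb E[v_ia_i^*(v)],\qquad \mathrm{gap}(v,j)=\max_l(v_l+\lambda_l^*)-v_j-\lambda_j^*.
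$$
*Every mechanism, with winners $j_1,\dots,j_T$, satisfies*
$$
\sum_iU_i=T\sum_iu_i^*-\mathbb E\sum_t\mathrm{gap}(v_t,j_t).
$$

The hard quotas alone force logarithmic regret, as they do in the multisecretary problem [1].

**Theorem 1.** *For every $F\in\mathcal F_L$, every mechanism has $R\ge c\log T$, even if it knows $F$.*

### 3.2 Weighted Rules and Virtual Payments

To steer both quotas and utilities, we use a larger family of rules. For $\theta=(w,\lambda)$, let $a^\theta(v)$ be the indicator vector of $\arg\max_i(w_iv_i+\lambda_i)$, with ties broken by index. Put
$$
u_i(\theta)=\mathbb E[v_ia_i^\theta(v)],\qquad \pi_i(\theta)=\mathbb E[a_i^\theta(v)],\qquad m(\theta)=(u(\theta),\pi(\theta)).
$$
Let $\theta^*=(\mathbf1,\lambda^*)$, and let
$$
\Theta=\Big\{(w,\lambda):\ w\in[\tfrac12,\tfrac32]^n,\ \sum_iw_i=n,\ \sum_i\lambda_i=0,\ \|\lambda\|_\infty\le2n+1\Big\}.
$$

**Lemma 2.** *We have $\theta^*\in\Theta$. There are constants $c_0\in(0,1]$ and $C$ such that, for all $F\in\mathcal F_L$ and $\theta,\theta'\in\Theta$:*

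1. *$\mathbb P\{a^\theta(v)\ne a^{\theta'}(v)\}\le C\|\theta-\theta'\|$, so $m$ is Lipschitz. For $n=2$, the bound also holds conditionally on either value.*
2. *$\langle m(\theta)-m(\theta^*),\theta-\theta^*\rangle\ge c_0\|\theta-\theta^*\|^2$.*
3. *The map $\lambda\mapsto m(\mathbf1,\lambda)$ has a $C$-Lipschitz derivative.*
4. *$u_i^*-\mu p_i\ge c_0$ for all $i$, and $\mathrm{Var}(F)\ge c_0$.*

The Myerson surplus and payment of the rule $a^\theta$ are
$$
s_i^\theta(v)=\int_0^{v_i}a_i^\theta(z,v_{-i})\,dz,\qquad q_i^\theta(v)=v_ia_i^\theta(v)-s_i^\theta(v).
$$
The function $s_i^\theta$ is convex in $v_i$ with subgradient $a_i^\theta$. Hence every report $r_i$ satisfies
$$
v_i\,a_i^\theta(r_i,v_{-i})\le s_i^\theta(v)+q_i^\theta(r_i,v_{-i}),\tag{1}
$$
with equality when $r_i=v_i$. These payments serve only as bookkeeping entries.

## 4 The Adaptive Ledger Mechanism

In this section $n\ge3$. We use the parameters
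$$
G=4/c_0,\qquad p_0=\min_ip_i/8,\qquad\delta=c_0p_0^2/80,\qquad K=\lceil\kappa\log T\rceil,
$$
where $\kappa$ is a large constant.

### 4.1 Entitlements: Notation and Properties

Agents $j=1,2$ supply separate estimates of $\lambda^*$. Cut agent $j$'s reports into consecutive blocks $V^1,V^2,\dots$ of length $n$, and read each block as a value profile. Starting from $\ell^1=0$, set
$$
\ell^{k+1}=\ell^k-\gamma_k\big(a^{(\mathbf1,\ell^k)}(V^k)-p\big),\qquad\gamma_k=\frac G{k+G}.
$$
The estimate $\lambda_t^{(j)}=\ell^{\lceil t/n\rceil}$ is available before round $t$.

The *entitlement* of agent $i$ in round $t$ is the following function, where we suppress $t$:
$$
\begin{aligned}
e_1(v)&=v_1\,a_1^{(\mathbf1,\lambda^{(2)})}(v),\\
e_i(v)&=v_i\,a_i^{(\mathbf1,\lambda^{(1)})}(v)\qquad(i\ne1,3),\\
e_3(v)&=\max_j(v_j+\lambda_j^{(1)})-\langle\lambda^{(1)},p\rangle-\sum_{i\ne3}e_i(v).
\end{aligned}
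$$
No report of agent $i$ is used to construct $e_i$.

**Lemma 3.** *If agent $j\in\{1,2\}$ is truthful, then with probability at least $1-T^{-4}$,*
$$
\sum_t\|\lambda_t^{(j)}-\lambda^*\|^2\le C\log T\quad\text{and}\quad\|\lambda_t^{(j)}-\lambda^*\|^2\le\frac{C\log T}t\ \text{ for all }t.
$$
*The difference $|\bar e_{i,t}-u_i^*|$ is at most $C$ times the total error of the estimates used in $e_{i,t}$. If the agents other than $i$ are truthful, then $|\mathbb E\bar e_{i,t}-u_i^*|\le C/t$.*

### 4.2 The Mechanism

The planner would like to credit each agent with its entitlement and debit its utility. Neither is observed. Instead, after using $a^\theta$ on reports $r$, the planner issues a *claim* $\phi_i$, which is a function of a future report profile $x$. With
$$
g_i=e_i-s_i^\theta,\qquad B_i(x)=g_i(x_{i+1},r_{-i})-g_i(r),
$$
the claim is
$$
\phi_i(x)=g_i(x_{i+1},r_{-i})-q_i^\theta(r)-B_{i+1}(x).\tag{2}
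$$
In $(x_{i+1},r_{-i})$, a future report of agent $i+1$ stands in for agent $i$'s value. Since $n\ge3$, the claim does not depend on $x_i$. The term $B_{i+1}$ is a fair bet for agent $i$, whatever it reports. Its purpose is to cancel the sampling noise across agents:
$$
\sum_i\phi_i(x)=\sum_i\big(e_i(r)-r_ia_i^\theta(r)\big)\quad\text{for every }x.\tag{3}
$$

Each agent has a settled balance $Z_i\in\mathbb R$ and an outstanding claim $H_i(\cdot)$. A fraction $\alpha$ of that claim is settled in each round, and in this section $\alpha=1$. Let $\Pi$ subtract from a vector the average of its coordinates.

**Algorithm 1: Adaptive Ledger**

*Initialize* $b_i=p_iT$, $Z_i=0$ and $H_i\equiv0$. Update $b$ and $\tau$ after every round.

*Main stage.* While $\tau>K$ and $|Z_i|,\,|b_i-p_i\tau|\le\delta\tau$ for all $i$:

1. Set
$$
\theta_t=\Big(\mathbf1+G\,\frac{\Pi Z}\tau,\ \ \lambda_t^{(1)}+G\Big(\frac b\tau-p\Big)\Big).
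$$
2. Collect the reports $r$ and allocate according to $a^{\theta_t}(r)$.
3. Set $Z_i\leftarrow Z_i+\alpha H_i(r)$, and then $H_i\leftarrow(1-\alpha)H_i+\phi_i$.

*Closing stage.* Let $\sigma$ be the first round outside the main stage.

4. In round $\sigma$, collect $r$ and set
$$
A_i=Z_i+H_i(r)-r_{i+1}(b_i-p_i\tau)+5\delta\tau.
$$
Then give the item to agent $i$ with probability $b_i/\tau$.
5. In each of the next $\lfloor p_0\tau_\sigma\rfloor$ rounds, set $\rho_i=\min\{A_i,p_0\}$. Give the item to agent $i$ with probability $b_i/\tau+\rho_ir_i-\rho_{i-1}r_{i-1}$. Then set $A_i\leftarrow A_i-\rho_i(r_i-r_{i+1})^2/2$.
6. In all later rounds, give the item to agent $i$ with probability $b_i/\tau$.

Line 1 adapts the rule to both average remaining budgets. Line 5 pays out the last balances by letting agents influence when they receive their items. Line 6 is the sampling without replacement of ALP, and it fills the quotas exactly.

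### 4.3 Regret and Incentives

**Theorem 2.** *Let $n\ge3$ and let $\kappa$ be a sufficiently large constant. Algorithm 1 meets the quotas for all reports. For every $F\in\mathcal F_L$, it satisfies $R=O(\log T)$ and $\Gamma\le1/T$.*

By Theorem 1, this regret is order-optimal.

***Sketch of Proof:*** Let $\bar\sigma=T-K+1$ be the latest possible start of the closing stage. Define
$$
P_i(t)=\sum_{s<t}\bar e_{i,s}+(\mu p_i+5\delta)\tau_t.
$$

**Step 1: Account for the utility of any strategy.** Inequality (1) and the unbiased settlement of claims give the following bound.

**Lemma 4.** *If the other agents are truthful, every strategy $S$ of agent $i$ satisfies*
$$
U_i(S)\le\mathbb E P_i(\sigma)-\mathbb E A_i^{\rm end},
$$
*where $A_i^{\rm end}\ge0$ is the final value of $A_i$. Equality holds for truthful reporting.*

Agent $i$ cannot influence the sequence $P_i(\cdot)$, which with high probability is maximized at $\bar\sigma$. Thus $\mathbb EP_i(\bar\sigma)$ bounds every strategy, up to a negligible error.

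**Step 2: Show that truthful play attains the bound.** A drift argument shows that the average remaining budgets concentrate.

**Lemma 5.** *If all agents are truthful, then with probability $1-O(T^{-4})$ we have $\sigma=\bar\sigma$ and $A_i^{\rm end}\le T^{-3}$ for all $i$.*

The two steps bound $\Gamma$. Lemma 3 gives $\mathbb EP_i(\bar\sigma)\ge Tu_i^*-O(\log T)$, which bounds $R$. Appendix C contains the details.

**Key Insights:** The accounting in Step 1 is valid however the weights are chosen, so the adaptive dynamics need to be analyzed only under truthful play. The weights can cheaply move utility between agents, but cannot create it. The sum of the balances must therefore stay small without any control, which is what identity (3) provides.

## 5 Two-Agent Systems

With two agents, no third party can take the bet in (2). We keep the definitions of $e_1$ and $e_2$ and use the claims
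$$
\phi_1(x)=g_1(r_2,x_2)-q_1^\theta(r_1,x_2),\qquad\phi_2(x)=g_2(x_1,r_1)-q_2^\theta(x_1,r_2).\tag{4}
$$

For equal shares, $\lambda^*=0$ is known, and we set $\lambda^{(1)}=\lambda^{(2)}=0$. By symmetry, the averages $\bar\phi_1$ and $\bar\phi_2$ nearly cancel. The noise from settling each claim against a single report does not cancel. We therefore spread settlement over the remaining time, taking $\alpha=\beta/\tau$ for a large constant $\beta$.

For unequal shares, we keep the estimates of Section 4.1 and $\alpha=1$. We lengthen the closing stage to $K=\lceil\kappa\sqrt{T\log T}\rceil$.

**Theorem 3.** *For $n=2$ and suitable constants $\beta,\kappa$, these mechanisms meet the quotas and satisfy $\Gamma\le1/T$ for every $F\in\mathcal F_L$. Their regret is:*

1. *(Equal shares) $R=O(\log T)$.*
2. *(Unequal shares) $R=O(\sqrt{T\log T})$.*

The second rate cannot be improved by more than a logarithmic factor, even if much larger gains from lying are tolerated.

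**Theorem 4.** *If $n=2$ and $p_1\ne p_2$, every mechanism satisfies*
$$
\sup_{F\in\mathcal F_L}(R+\Gamma)\ge c\sqrt{T/\log T}.
$$

***Sketch of Proof:*** Suppose the two agents report from slightly different distributions. Either could be the liar, so incentive constraints cap both utilities. With unequal shares, the two caps add up to less than the optimal welfare, and the mechanism must waste the difference. These reports are statistically close to truthful ones, so it must also waste welfare under truthful play. Appendix D contains the details.

## 6 Conclusion

Adapting to average remaining budgets controls incentives as well as resources. For regular distributions, learning from strategic reports has the same order of regret as allocating with a known distribution and honest agents. The only exception is two agents with unequal shares, where a factor of $\log T$ separates our bounds. Our guarantees concern unilateral deviations, and our constants may be exponential in $n$. Coalitions, correlated values and the best dependence on $n$ remain open.

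# Appendices

## A Proofs for Section 3

### A.1 Proof of Lemma 1: The Benchmark

Let $\Psi(\lambda)=\mathbb E\max_j(v_j+\lambda_j)-\langle\lambda,p\rangle$. This function is convex, has gradient $\pi(\mathbf1,\lambda)-p$, and is at least $(\min_ip_i)(\max_j\lambda_j-\min_j\lambda_j)$. It therefore has a minimizer $\lambda^*$ on $\{\sum_i\lambda_i=0\}$. The coordinates of the gradient sum to zero, so the gradient vanishes there and $a^*$ has shares $p$.

For any winner $j$,
$$
v_j=\max_l(v_l+\lambda_l^*)-\lambda_j^*-\mathrm{gap}(v,j).\tag{5}
$$
Hence a rule with shares $p$ has welfare $\Psi(\lambda^*)-\mathbb E\,\mathrm{gap}$. Ties have probability zero, so $a^*$ is the unique optimum. Summing (5) over the rounds and using the quotas gives the stated identity. ∎

### A.2 Proof of Lemma 2: Regularity

Let $\lambda_{\max}=\max_j\lambda_j^*$ and $z_i=v_i+\lambda_i^*$. Agent $i$ can win under $a^*$ only if $z_i\ge\lambda_{\max}$. Thus $p_i\le L(1+\lambda_i^*-\lambda_{\max})$. It follows that $\|\lambda^*\|_\infty\le1$, and that every $z_i$ has density at least $1/L$ on
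$$
I=[\lambda_{\max},\ \lambda_{\max}+\min_ip_i/L].
$$

**Part 1.** Suppose $i$ wins under $\theta$ and $j\ne i$ wins under $\theta'$. Their $\theta$-scores then differ by at most $2\|\theta-\theta'\|$. Given either of $v_i,v_j$, this confines the other to an interval of length at most $8\|\theta-\theta'\|$. Use the density bound and sum over pairs.

**Part 2.** The $\theta$-score of agent $i$ is $z_i+k_i(z_i)$, where
$$
k_i(z)=(w_i-1)(z-\lambda_i^*)+\lambda_i-\lambda_i^*.
$$
Let $I'$ be the upper half of $I$, and let $\varepsilon=\max_{i,j}\max_{z\in I'}(k_j-k_i)(z)$. The slopes $w_i-1$ differ by at most $2\varepsilon/|I'|$ and sum to zero, so each is $O(\varepsilon)$. The numbers $\lambda_i-\lambda_i^*$ then differ by $O(\varepsilon)$ and also sum to zero. Hence $\varepsilon\ge c\|\theta-\theta^*\|$. Also $\varepsilon\le C$, because $\Theta$ is bounded.

Assume $\theta\ne\theta^*$ and take a maximizing pair $(i,j)$. The affine function $k_j-k_i$ is at least $\varepsilon/2$ on a subinterval $I''\subseteq I'$ of length $|I'|/4$. Choose a constant $c'\le1/6$ with $c'\varepsilon\le|I|/2$. Consider the event
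$$
z_i\in I'',\qquad z_i-c'\varepsilon<z_j<z_i,\qquad\text{all other }z_l\text{ lie in the lower half of }I.
$$
It has probability at least $c\varepsilon$. On this event, $i$ wins under $\theta^*$, while the $\theta$-score of $j$ exceeds that of $i$ by at least $\varepsilon/2-\frac32c'\varepsilon\ge\varepsilon/4$.

The quantity $\langle m(\theta)-m(\theta^*),\theta\rangle$ is the expected excess of the largest $\theta$-score over the $\theta$-score of the $\theta^*$-winner. It is therefore at least $c\varepsilon^2$. By the same interpretation, $\langle m(\theta^*)-m(\theta),\theta^*\rangle\ge0$. Add the two inequalities.

**Part 3.** Let $f$ be the density, extended by zero outside $[0,1]$. The coordinates of $m(\mathbf1,\lambda)$ are
$$
\int_0^1v^k\prod_{j\ne i}F(v+\lambda_i-\lambda_j)\,f(v)\,dv,\qquad k\in\{0,1\}.
$$
Each partial derivative is a signed sum of such integrals with one factor $F$ replaced by $f$. These are Lipschitz in $\lambda$, because $F$ is Lipschitz, $f$ is bounded, and $\int|f(v+h)-f(v)|\,dv\le3L|h|$.

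**Part 4.** Let $W(v_i)$ be agent $i$'s winning probability under $a^*$ given its value. It is nondecreasing. When $z_i$ moves from the lowest third of $I$ to the highest third, $W$ rises by at least the probability that all other $z_l$ lie in the middle third. This probability is at least $c$. For independent $v,v'\sim F$, we get
$$
u_i^*-\mu p_i=\tfrac12\,\mathbb E[(v-v')(W(v)-W(v'))]\ge c.
$$
Finally, $f\ge1/L$ gives $\mathrm{Var}(F)\ge1/(12L)$. ∎

### A.3 Proof of Theorem 1: Logarithmic Lower Bound

Let $D_t=\mathrm{gap}(v_t,j_t)$. Define
$$
\chi_t=a_1^*(v_t)-p_1,\qquad\zeta_t=\mathbf 1\{j_t=1\}-a_1^*(v_t).
$$
The two largest $\theta^*$-scores are within $z$ of each other with probability at most $Cz$. So $\mathbb E_t|\zeta_t|\le Cz+\mathbb E_tD_t/z$ for every $z>0$. Optimizing over $z$ gives $\mathbb E_t|\zeta_t|\le C\sqrt{\mathbb E_tD_t}$.

The quota of agent 1 says that $\sum_t(\chi_t+\zeta_t)=0$. Multiplying by $\chi_s$ and taking expectations,
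$$
p_1(1-p_1)=-\mathbb E[\chi_s\zeta_s]-\sum_{t>s}\mathbb E[\chi_s\zeta_t].
$$
Divide by $\tau_s$ and sum over $s$. The martingale $M_t=\sum_{s<t}\chi_s/\tau_s$ satisfies $\mathbb EM_t^2\le1/\tau_t$. Two applications of Cauchy–Schwarz give
$$
p_1(1-p_1)\sum_t\frac1{\tau_t}\le\sum_t\Big(\frac{\mathbb E|\zeta_t|}{\tau_t}+\mathbb E|M_t\zeta_t|\Big)\le C\sum_t\sqrt{\frac{\mathbb ED_t}{\tau_t}}\le C\Big(\sum_t\mathbb ED_t\Big)^{1/2}\Big(\sum_t\frac1{\tau_t}\Big)^{1/2}.
$$
Thus $\sum_t\mathbb ED_t\ge c\log T$. By Lemma 1, this sum is at most $nR$. ∎

## B Proof of Lemma 3: Estimation Errors

We use the following form of Freedman's inequality [17]. Let $\xi_t$ be martingale differences with $|\xi_t|\le M$, and let $0<\eta\le1/M$. With probability at least $1-T^{-4}$,
$$
\sum_{s\le t}\xi_s\le\eta\sum_{s\le t}\mathbb E_s\xi_s^2+\frac{4\log T}\eta\quad\text{for all }t.\tag{6}
$$
It follows from $e^z\le1+z+z^2$ for $|z|\le1$ and the maximal inequality for nonnegative supermartingales.

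The iterates are bounded for arbitrary reports. Their coordinates sum to zero. Only the winner's coordinate decreases, by at most 1, and before the update that coordinate is at least $\max_j\ell_j^k-1\ge-1$. Hence all coordinates stay in $[-2,2n]$.

Now let the reports be truthful, and put $\varepsilon_k=\ell^k-\lambda^*$. Then
$$
\|\varepsilon_{k+1}\|^2\le\|\varepsilon_k\|^2-2\gamma_k\langle\varepsilon_k,a^{(\mathbf1,\ell^k)}(V^k)-p\rangle+2\gamma_k^2.\tag{7}
$$
By Lemma 2, the inner product has conditional mean at least $c_0\|\varepsilon_k\|^2$. Its conditional variance is at most $2\|\varepsilon_k\|^2$. Divide (7) by $\gamma_k$, note that $1/\gamma_k-1/\gamma_{k-1}=c_0/4$, and sum. Applying (6) with a small constant $\eta$ gives
$$
\frac{\|\varepsilon_{k+1}\|^2}{\gamma_k}+c_0\sum_{l\le k}\|\varepsilon_l\|^2\le C\log T\quad\text{for all }k\le T/n.
$$
This proves both high-probability bounds.

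Taking expectations in (7) shows that, for $k\ge C$, the sequence $x_k=\mathbb E\|\varepsilon_k\|^2$ satisfies
$$
x_{k+1}\le\Big(1-\frac2{k+G}\Big)x_k+\frac C{k^2}.\tag{8}
$$
By induction, $x_k\le C'/(k+G)$ for a large enough constant $C'$.

Next let $J$ be the derivative of $\pi(\mathbf1,\cdot)$ at $\lambda^*$. Part 3 of Lemma 2 and the bound on $x_k$ give
$$
\mathbb E\varepsilon_{k+1}=(\mathrm{Id}-\gamma_kJ)\,\mathbb E\varepsilon_k+O(k^{-2}).
$$
The matrix $J$ is bounded, and Part 2 gives $\langle Jz,z\rangle\ge c_0\|z\|^2$ for zero-sum vectors $z$. For such vectors and $k\ge C$, we therefore have $\|(\mathrm{Id}-\gamma_kJ)z\|\le(1-c_0\gamma_k/2)\|z\|$. Thus $\|\mathbb E\varepsilon_k\|$ also satisfies (8) and is $O(1/k)$.

Finally, $\bar e_i$ is a function of the estimates with a bounded, Lipschitz derivative. It equals $u_i^*$ when they equal $\lambda^*$. A first-order expansion proves the remaining statements. ∎

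## C Proof of Theorems 2 and 3: Regret and Incentives

We treat three cases together:

- **Case I:** $n\ge3$.
- **Case II:** $n=2$ with equal shares.
- **Case III:** $n=2$ with unequal shares.

In Case II the estimates are exact, so Lemma 3 holds trivially. Let $M\ge1$ be a bound on $\|\phi_i\|_\infty$ that depends only on $n$. We fix $\beta\ge1+M/\delta$ in Section C.3 and choose $\kappa$ last. In particular, we take $K\ge\max\{\beta,3M/\delta,2/p_0\}$. The constants $C$ in Sections C.1–C.3 do not depend on $\kappa$.

### C.1 Feasibility

The statements here hold for arbitrary reports. During the main stage, $G\delta\le1/4$ ensures $\theta_t\in\Theta$. Also $b_i\ge(p_i-\delta)\tau>0$, so no quota is exceeded.

If $\alpha=1$, then $\|H_i\|_\infty\le M$. In Case II, induction gives $\|H_i\|_\infty\le M\tau/(\beta-1)$, because
$$
\Big(1-\frac\beta\tau\Big)\frac{M\tau}{\beta-1}+M=\frac{M(\tau-1)}{\beta-1}.
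$$
In every case, $\|H_i\|_\infty\le\delta\tau$ and $\|\alpha H_i\|_\infty\le2M$ for $t\le\sigma$.

The conditions of the main stage held in round $\sigma-1$. Hence $|Z_i|$ and $|b_i-p_i\tau|$ are at most $2\delta\tau_\sigma$ at the start of round $\sigma$. The initial value of $A_i$ therefore satisfies
$$
0\le A_i^{\rm start}\le10\delta\tau_\sigma.\tag{9}
$$
Line 5 keeps $A_i$ nonnegative. During that line,
$$
b_i\ge(p_i-2\delta)\tau_\sigma-1-p_0\tau_\sigma\ge p_0\tau_\sigma.
$$
So all quotas are still open, and the prescribed probabilities are nonnegative and sum to one. Line 6 then fills the quotas exactly.

### C.2 Proof of Lemma 4: Accounting

Let the agents other than $i$ be truthful. Given the past, their current reports are independent samples from $F$, independent of $(v_{i,t},r_{i,t})$.

**Main stage.** The function $H_i$ ignores coordinate $i$, so $\mathbb E_tH_i(r)=\bar H_i$. Consequently, the conditional expected increment of $Z_i+\bar H_i$ is $\mathbb E_t\bar\phi_i$. We claim that
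$$
\mathbb E_t\bar\phi_i=\bar e_{i,t}-\bar s_i^{\theta_t}-\mathbb E_tq_i^{\theta_t}(r).
$$
In both (2) and (4), the arguments of the first term are independent samples from $F$, so that term averages to $\bar g_i$. In (2), the term $B_{i+1}$ averages to zero, since $x_{i+2}$ and $r_{i+1}$ both have law $F$ independently of $r_{-(i+1)}$. In (4), replacing the opponent's report by an independent sample does not change the expected payment. This proves the claim.

By (1), the conditional expected utility in round $t$ is at most $\bar e_{i,t}-\mathbb E_t\bar\phi_i$. The event $\{t<\sigma\}$ is known before round $t$. So the expected utility in the main stage is at most
$$
\mathbb E\sum_{t<\sigma}\bar e_{i,t}-\mathbb E(Z_i+\bar H_i)_\sigma,\tag{10}
$$
where a subscript $\sigma$ denotes the value at the start of that round.

**Closing stage.** Agent $i$ receives exactly $b_{i,\sigma}$ more items. Its utility from them is $\mu b_{i,\sigma}$ plus the sum of $v_{i,t}-\mu$ over the rounds it wins. The rounds of lines 4 and 6 contribute zero to this sum in expectation. A round of line 5 contributes
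$$
\rho_i\,\mathbb E_t[(v_i-\mu)r_i]\le\rho_i\,\mathbb E_t\Big[\frac{v_i^2+r_i^2}2-\mu r_i\Big]=\frac{\rho_i}2\,\mathbb E_t(r_i-r_{i+1})^2.
$$
The right side is the expected decrease of $A_i$. Thus the expected utility in the closing stage is at most
$$
\mathbb E\big[\mu b_{i,\sigma}+A_i^{\rm start}-A_i^{\rm end}\big]=\mathbb E\big[(Z_i+\bar H_i)_\sigma+(\mu p_i+5\delta)\tau_\sigma-A_i^{\rm end}\big].\tag{11}
$$
Add (10) and (11). Every inequality above is an equality when $r_i=v_i$. ∎

### C.3 Proof of Lemma 5: Evolution of the Remaining Budgets

All agents are now truthful. We first prove a concentration bound for average remaining budgets.

**Lemma 6.** *Let $X_t$ take values in a Hilbert space and be known before round $t$, with $X_1=0$. Put $y_t=X_t/\tau_t$ and $\xi_t=X_{t+1}-X_t$. Suppose that, for $t<\sigma$, both $\|y_t\|$ and $\|\xi_t\|$ are bounded by a constant and*
$$
\langle y_t,\mathbb E_t\xi_t\rangle\le-\Lambda\|y_t\|^2+\omega_t,\qquad\Lambda\ge1.
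$$
*Then with probability at least $1-T^{-4}$, for all $t\le\sigma$,*
$$
\frac{\|X_t\|^2}{\tau_t}+\frac\Lambda2\sum_{s<t}\|y_s\|^2\le2\sum_{s<t}\omega_s+C\log T.
$$

*Proof.* Expanding the square gives
$$
\frac{\|X_{t+1}\|^2}{\tau-1}-\frac{\|X_t\|^2}\tau=\frac{\tau\big(\|y_t\|^2+2\langle y_t,\xi_t\rangle\big)+\|\xi_t\|^2}{\tau-1}\le\|y_t\|^2+2\langle y_t,\xi_t\rangle+\frac C\tau.
$$
By (6), the partial sums of $2\langle y_t,\xi_t-\mathbb E_t\xi_t\rangle$ are at most $\frac12\sum\|y_t\|^2+C\log T$. Sum over the rounds and use $\frac32-2\Lambda\le-\frac\Lambda2$. ∎

Define
$$
\Delta_t=\theta_t-\theta^*,\qquad d_t=\|\lambda_t^{(1)}-\lambda^*\|+\|\lambda_t^{(2)}-\lambda^*\|,\qquad h_t=\|H\|/\tau_t,
$$
where $H=(H_1,\dots,H_n)$ carries the norm of $L^2(F^n;\mathbb R^n)$. We work on the intersection of a constant number of events, each of probability at least $1-T^{-4}$. By Lemma 3, $\sum_td_t^2\le C\log T$.

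**Step 1: Quotas and differences between balances.** Let
$$
X_t=\big(\Pi(Z+\bar H),\ b-p\tau\big).
$$
Line 1 gives $\Delta_t=Gy_t+z_t$ for a vector $z_t$ with $\|z_t\|\le d_t+Gh_t$. By Section C.2,
$$
\mathbb E_t\xi_t=\big(\Pi(\bar e_t-u(\theta_t)),\ p-\pi(\theta_t)\big).
$$
The first block of $y_t$ sums to zero, so $\Pi$ can be dropped in an inner product with $y_t$. Lemmas 2 and 3 then give
$$
\begin{aligned}
G\langle y_t,\mathbb E_t\xi_t\rangle&=\big\langle\Delta_t-z_t,\ m(\theta^*)-m(\theta_t)+(\bar e_t-u^*,0)\big\rangle\\
&\le-c_0\|\Delta_t\|^2+C\|z_t\|\|\Delta_t\|+C(\|\Delta_t\|+\|z_t\|)d_t\\
&\le-\tfrac{c_0}2\|\Delta_t\|^2+C(d_t^2+h_t^2)\\
&\le-\tfrac{c_0}4G^2\|y_t\|^2+C(d_t^2+h_t^2).
\end{aligned}
$$
Since $c_0G=4$, Lemma 6 applies with $\Lambda=1$. Using $\Delta_s=Gy_s+z_s$ again, we obtain, for $t\le\sigma$,
$$
\frac{\|X_t\|^2}{\tau_t}+\sum_{s<t}\|\Delta_s\|^2\le C_1\sum_{s<t}h_s^2+C\log T,\tag{12}
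$$
where $C_1$ does not depend on $\beta$.

**Step 2: Outstanding claims.** In Cases I and III, $\|H\|\le C$, so $\sum_sh_s^2\le C$.

In Case II, for fixed $x$ and $v\sim F$,
$$
\mathbb E_t\phi_1(x)=\mathbb E_v\big[v\,(a_1^*-a_1^{\theta_t})(v,x_2)\big].
$$
By Part 1 of Lemma 2, this is at most $C\|\Delta_t\|$ in absolute value. The same holds for $\phi_2$. The increment of $H$ is $-\beta H/\tau+\phi$, which is bounded independently of $\beta$. Its expected inner product with $H/\tau$ is at most
$$
-\beta h_t^2+Ch_t\|\Delta_t\|\le-\frac\beta2h_t^2+\frac{C_2}\beta\|\Delta_t\|^2,
$$
where $C_2$ does not depend on $\beta$. Applying Lemma 6 to $H$ gives
$$
\tau_th_t^2+\frac\beta4\sum_{s<t}h_s^2\le\frac{2C_2}\beta\sum_{s<t}\|\Delta_s\|^2+C\log T.
$$
Fix $\beta$ with $\beta^2\ge16C_1C_2$ and combine this with (12). In all three cases, we conclude that for $t\le\sigma$,
$$
\sum_{s<t}\big(\|\Delta_s\|^2+d_s^2+h_s^2\big)\le C\log T,\qquad\|X_t\|+\|H\|\le C\sqrt{\tau_t\log T}.\tag{13}
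$$

**Step 3: The sum of the balances.** Define
$$
N_t=\sum_i(Z_i+\bar H_i)+\langle\lambda^*,b-p\tau\rangle.
$$
With $a=a^{\theta_t}(r)$, its increment is the bounded quantity
$$
\sum_i\bar\phi_i+\langle\lambda^*,p-a\rangle+\alpha\sum_i\big(H_i(r)-\bar H_i\big).\tag{14}
$$

*Case I.* By (3), $\sum_iH_i$ is a constant function, so the last term of (14) vanishes. Write $\lambda=\lambda_t^{(1)}$ and let $j$ be the winner. By (3) and the definition of $e_3$, the increment equals
$$
\big[\max_l(r_l+\lambda_l)-r_j-\lambda_j\big]+\langle\lambda-\lambda^*,a-p\rangle.
$$
The bracket lies in $[0,2(\|\Delta_t\|+d_t)]$. By Lemma 2, it is nonzero with conditional probability at most $C(\|\Delta_t\|+d_t)$. The second term is $O(d_t)$ and has conditional mean $O(d_t\|\Delta_t\|)$.

*Case II.* Here $\lambda^*=0$. If $\theta_t=\theta^*$, then $g_i=-q_i^{\theta^*}$, and
$$
\bar\phi_1=\int_{r_1}^{r_2}z\,dF(z)=-\bar\phi_2.
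$$
Replacing $\theta^*$ by $\theta_t$ changes each of $a_i,s_i,q_i$, averaged over the opponent's coordinate, by at most $C\|\Delta_t\|$. Hence $|\bar\phi_1+\bar\phi_2|\le C\|\Delta_t\|$.

The conditional mean of $\bar\phi_1+\bar\phi_2$ is $\sum_i(u_i^*-u_i(\theta_t))$. This is the expected gap of $a^{\theta_t}$, which is $O(\|\Delta_t\|^2)$ as in Case I. The last term of (14) has conditional mean zero and second moment at most $2\beta^2h_t^2$.

In Cases I and II, therefore, both the conditional mean and the conditional second moment of the increment are $O(\|\Delta_t\|^2+d_t^2+h_t^2)$. Applying (6) with both signs and using (13) gives $|N_t|\le C\log T$.

*Case III.* The conditional mean of (14) is
$$
\sum_i(\bar e_{i,t}-u_i(\theta_t))+\langle\lambda^*,p-\pi(\theta_t)\rangle=O(\|\Delta_t\|+d_t).
$$
Cauchy–Schwarz, (13), and (6) with $\eta=\sqrt{(\log T)/T}$ give $|N_t|\le C\sqrt{T\log T}$.

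In every case, $|N_t|\le CK/\kappa$ for all $t\le\sigma$.

**Step 4: The main stage does not stop early.** The vector $Z$ is a bounded linear function of $X_t$, $N_t$ and $\bar H$. Since $\tau_t\ge K\ge\kappa\log T$, Steps 2 and 3 give
$$
|Z_i|,\ |b_i-p_i\tau_t|\ \le\ C\sqrt{\tau_t\log T}+CK/\kappa\ \le\ C\tau_t/\sqrt\kappa\qquad(t\le\sigma).
$$
For large $\kappa$, the right side is at most $\delta\tau_t$. Taking $t=\sigma$ shows that the stage ended because $\tau=K$, that is, $\sigma=\bar\sigma$.

**Step 5: The balances are paid out.** Condition on the history before the closing stage, with $\sigma=\bar\sigma$. Define
$$
\psi(A)=\begin{cases}A/p_0,&A\ge p_0,\\1+\log(A/p_0),&0<A<p_0.\end{cases}
$$
This function is concave, with $\psi'(A)=1/\min\{A,p_0\}$ and $\psi(A)\le A/p_0$. A zero balance stays zero. Otherwise, each round of line 5 decreases $\psi(A_i)$ by at least $(r_i-r_{i+1})^2/2$.

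These amounts are i.i.d. in $[0,\frac12]$, with mean $\mathrm{Var}(F)\ge c_0$, and there are at least $p_0K/2$ of them. By Hoeffding's inequality, they sum to at least $c_0p_0K/4$ except with probability $e^{-cK}$. By (9),
$$
\psi(A_i^{\rm start})\le10\delta K/p_0=c_0p_0K/8.
$$
Hence $A_i^{\rm end}\le e^{-c_0p_0K/8}$. For large $\kappa$, this is at most $T^{-3}$ and the failure probability is at most $T^{-4}$. ∎

### C.4 Completing the Proof

Fix $i$ and let the other agents be truthful. Part 4 of Lemma 2 gives $u_i^*-\mu p_i-5\delta\ge c_0/2$. By Lemma 3, with probability $1-O(T^{-4})$, the increments
$$
P_i(t+1)-P_i(t)=\bar e_{i,t}-\mu p_i-5\delta
$$
are at least $c_0/4$ for all $t\ge C\log T$. All increments are bounded, and $\bar\sigma\ge T/2$. On this event, $P_i(t)\le P_i(\bar\sigma)$ for every $t\le\bar\sigma$.

Both this event and the sequence $P_i(\cdot)$ depend only on the other agents' values. Since $|P_i|\le CT$, Lemma 4 gives
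$$
U_i(S)\le\mathbb EP_i(\bar\sigma)+O(T^{-3})\quad\text{for every strategy }S.
$$
For truthful reporting, Lemmas 4 and 5 give
$$
U_i\ge\mathbb EP_i(\bar\sigma)-O(T^{-3}).
$$
Thus $\Gamma=O(T^{-3})$, which is at most $1/T$ for large $T$. Finally, Lemma 3 gives
$$
\mathbb EP_i(\bar\sigma)\ge\sum_{t\le T-K}\Big(u_i^*-\frac Ct\Big)\ge Tu_i^*-K-C\log T.
$$
Therefore $R=O(K+\log T)$, which proves Theorems 2 and 3. ∎

## D Proof of Theorem 4: Two Agents with Unequal Shares

In this appendix, $R$ and $\Gamma$ denote their suprema over $\mathcal F_L$. Both are nonnegative. By Lemma 1, under any $F$ each truthful utility is at most $Tu_i^*(F)+R$. Hence
$$
U_i(S)\le Tu_i^*(F)+R+\Gamma\quad\text{for every }F,\ i\text{ and }S.\tag{15}
$$

Assume without loss of generality that $p_2<1/2$. Let $F_0$ be uniform on $[0,1]$, and let $a^*,\lambda^*,u_i^*$ and $\mathrm{gap}$ refer to $F_0$. Under $a^*$, agent 2 wins when $v_2>v_1+d$, where $(1-d)^2/2=p_2$. Thus $0<d<1$.

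Set
$$
\varepsilon=(T\log T)^{-1/2},\qquad k(z)=z(1-z),\qquad Q(z)=z+\varepsilon k(z).
$$
Let $F_\varepsilon$ be the law of $Q(z)$ for uniform $z$. It belongs to $\mathcal F_L$ for large $T$. For independent uniform $z_1,z_2$, put $\nu_i=\mathbb E[k(z_i)a_i^*(z)]$.

**Step 1: The benchmark under $F_\varepsilon$.** We claim that
$$
u_2^*(F_\varepsilon)=u_2^*+\varepsilon\nu_2-\varepsilon\,\frac{d(1-d)^3}6+O(\varepsilon^2).\tag{16}
$$
Under $F_\varepsilon$, agent 2 wins when $z_2>Q^{-1}(Q(z_1)+d_\varepsilon)$, where $d_\varepsilon$ makes the area of this region equal to $p_2$. The area and the moments of the region are smooth in $\varepsilon$ and in the threshold, near $(0,d)$. At that point, the derivative of the area in the threshold is $-(1-d)\ne0$. So $d_\varepsilon$ is smooth by the implicit function theorem.

At $\varepsilon=0$, the boundary above $z_1\in[0,1-d]$ moves upward at rate
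$$
k(z_1)-k(z_1+d)+d'=2d\Big(z_1-\frac{1-d}2\Big)+d',
$$
where $d'$ is the derivative of $d_\varepsilon$ at zero. The moving endpoint contributes nothing, because the region has zero height there. The area is constant, so $d'=0$. The integral of $z_2$ over the region therefore has derivative
$$
-\int_0^{1-d}(z_1+d)\,2d\Big(z_1-\frac{1-d}2\Big)dz_1=-\frac{d(1-d)^3}6.
$$
The integral of $\varepsilon k(z_2)$ over the region is $\varepsilon\nu_2+O(\varepsilon^2)$. This proves (16).

**Step 2: An ambiguous play is nearly efficient.** Let the $z_{i,t}$ be independent and uniform. Consider the reports
$$
r_{1,t}=Q(z_{1,t}),\qquad r_{2,t}=z_{2,t}.
$$
All expectations below refer to this play. Let $D=\sum_t\mathrm{gap}(r_t,j_t)\in[0,2T]$. Under truthful play with $F_0$, the mean of $D$ is at most $2R$ by Lemma 1.

The log-likelihood ratio of the present reports against truthful $F_0$ reports is
$$
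-\sum_t\log\big(1+\varepsilon(1-2z_{1,t})\big)\le-\varepsilon\sum_t(1-2z_{1,t})+T\varepsilon^2.
$$
By Hoeffding's inequality, it exceeds 3 with probability at most $T^{-2}$. A change of measure gives
$$
\mathbb ED\le2e^3R+1.\tag{17}
$$

If $|z_{2,t}-z_{1,t}-d|>2\varepsilon$ and the winner differs from that of $a^*(z_t)$, then $\mathrm{gap}(r_t,j_t)\ge\varepsilon$. The expected number of rounds whose winner differs from that of $a^*(z_t)$ is therefore at most $4\varepsilon T+\mathbb ED/\varepsilon$. Consequently, for $i=1,2$,
$$
\varepsilon\,\Big|\mathbb E\sum_tk(z_{i,t})\mathbf 1\{j_t=i\}-T\nu_i\Big|\le C(1+R).\tag{18}
$$

Apply (5) to the reports, and bound each maximum from below by the score of the agent that $a^*(z_t)$ selects. Using the quotas, we obtain
$$
\mathbb E\sum_tr_{j_t,t}\ge T(u_1^*+u_2^*+\varepsilon\nu_1)-\mathbb ED.
$$
Let $W_i=\mathbb E\sum_tz_{i,t}\mathbf 1\{j_t=i\}$. Together with (17) and (18), the last display gives
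$$
W_1+W_2\ge T(u_1^*+u_2^*)-C(1+R).\tag{19}
$$

**Step 3: Either agent could be lying.** The play arises when $F=F_0$, agent 2 is truthful, and agent 1 reports $Q(v_{1,t})$. Agent 1's expected utility is then $W_1$, so (15) gives
$$
W_1\le Tu_1^*+R+\Gamma.\tag{20}
$$
The same play arises when $F=F_\varepsilon$, agent 1 is truthful, and agent 2 reports $Q^{-1}(v_{2,t})$. By (18), agent 2's expected utility is then at least $W_2+\varepsilon T\nu_2-C(1+R)$. Using (15), (16) and $T\varepsilon^2\le1$,
$$
W_2\le Tu_2^*-\varepsilon T\,\frac{d(1-d)^3}6+C(1+R+\Gamma).\tag{21}
$$

Adding (20) and (21) and comparing with (19) yields
$$
\frac{d(1-d)^3}6\sqrt{\frac T{\log T}}\le C(1+R+\Gamma).
$$
For large $T$, at least one of the two suprema is $\Omega(\sqrt{T/\log T})$, which proves the theorem. ∎
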